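\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks
\begin{document}

\title{When Few Sub-carriers per User Give the Full-Diversity Age of Information up to $O(1/N)$ against a Power Constrained Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted downlink in which a base station (BS) updates $N$ users over $K$ sub-carriers. Each user can be reached only on its own subset of the sub-carriers, and an adversary that observes the past blocks one sub-carrier per slot. Both sides obey an expected power constraint in every slot, the BS learns the outcome of each transmission, and under optimal power choices a blocked packet is lost with probability $\theta>0$. We ask how far the subsets can be thinned before the minimax average age of information rises appreciably above $\Delta_0$, its value when every user has every sub-carrier. Known bounds determine this loss only to within order $N$. In the first part of the paper, the BS draws the sub-carrier first and chooses the user second. If each user may have at most $L$ sub-carriers, $2\le L\le K/2$, and $N$ is at least a constant times $K^{3/2}/(L\sqrt{\theta})$, we prove that the best choice of subsets has age $\Delta_0+\Theta(K^2/(L^2N))$. Thus, for fixed $K$, two sub-carriers per user make the additive loss vanish. In the second part, we fix $K$, $\theta$, any family of subsets of size at least two, not all full, and the fraction of users on each subset. We give an explicit number $\kappa$ such that, as $N$ grows, the loss is $\Theta(1/N)$ if $\kappa<1$ and $\Theta(N)$ if $\kappa>1$. The boundary $\kappa=1$ is left open.
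\end{abstract}

\section{Introduction}
We consider the status updating system of Banerjee, Ulukus and Ephremides \cite{source}, which has one base station (BS), $N$ users, $K$ sub-carriers and an adversary. User $i$ can be reached only on a set $\mathcal N_i$ of sub-carriers, and these sets may overlap. In every slot the BS selects a user, one of its sub-carriers and a transmission power, while the adversary selects a sub-carrier and a blocking power. We say that the system has full diversity if every user has every sub-carrier, and we write $\Delta_0$ for the minimax average age in that case. Our question is which smaller sets do essentially as well, and how small the loss can be.

Without an adversary, \cite{kadota} shows that the max-age policy is optimal in a symmetric broadcast network and gives a lower bound for asymmetric ones. Age under jamming is studied for a single link in \cite{xiao,garnaev}. Reference \cite{fundamental} treats arbitrary channel states through competitive ratios, and \cite{freshness} treats an adversary that may block a fraction of the slots, with either dedicated channels or one common pool of sub-carriers. The closest work is \cite{source}, which introduces the sets $\mathcal N_i$. It gives a universal lower bound of the same form as $\Delta_0$, and a factor $2$ guarantee for serving the oldest user on a random sub-carrier from its set. To our knowledge this is the best published guarantee for the model. It leaves an additive gap of order $N$ whenever some set is not full. In this paper, we identify systems in which the true gap has order $1/N$. The principle that a little flexibility can replace full flexibility is known for chains and expanders in manufacturing \cite{jordan,chou} and in queueing \cite{tsitsiklis}. In our setting the schedule must also be nearly periodic for every user, while remaining unpredictable to an opponent who has seen all of it so far.

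In the first part of this paper, we reverse the order of the two decisions of the BS. It draws a sub-carrier uniformly, and then serves a user of that sub-carrier whose group is furthest behind schedule. Under a Hall-type condition on the sets, this loses only $O(1/N)$. We then determine the smallest possible loss when each user has at most $L$ sub-carriers. For $2\le L\le K/2$, an adversary that is not harmless, and $N$ above an explicit order, it is $\Theta(K^2/(L^2N))$ with absolute constants. The lower bound holds for all sets and all causal policies.

In the second part of this paper, the sub-carriers, the sets and the fraction of users on each set are fixed, and $N$ grows. We find the exact threshold between a loss of order $1/N$ and a loss of order $N$, leaving open only the systems exactly on it. Uniform hopping does not reach this threshold in general. The policy that does reach it hops non-uniformly at times, and keeps the net cost of doing so within $O(1/N)$.

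Our hyperbolic cosine potential comes from the analysis of graphical balanced allocations in \cite{peres}. The second policy combines the separation argument of Blackwell \cite{blackwell} with the drift-plus-penalty method, in the exponential form of \cite{neely}. The additional step needed here is to convert throughput balance into an age bound that is exact up to $O(1/N)$.

\section{System Model and Problem Formulation}
There are $N\ge2$ users, and $\mathcal N_i\subseteq\{1,\dots,K\}$ with $|\mathcal N_i|\ge2$. (In \cite{source}, $K$ and $\mathcal N_i$ are called $N_s$ and $\mathcal N_{s,i}$.) In each slot the BS sends a fresh packet to one user $i$ on one sub-carrier $c\in\mathcal N_i$. If $c$ is not blocked, the packet is delivered. If $c$ is blocked, it is delivered with probability $F_{k,l}$, where $p_k$ is the transmission power and $p'_l$ is the blocking power. There are finitely many power levels. They are drawn from pmfs $\bm e$ and $\bm d$ satisfying
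\begin{align}\label{eq:power}
\sum_k e_kp_k\le\bar p,\qquad \sum_l d_lp'_l\le\tilde p,
\end{align}
and we assume that such pmfs exist. We read the per-slot constraints of \cite{source} as follows: \eqref{eq:power} holds after every history, and each power is drawn independently of the current choice of user and sub-carrier. Given the history, the two players randomize independently. Both may use the entire history, although our BS policies observe only whether their packets were delivered.

The age of user $i$ starts from $v_i(1)=1$. We have $v_i(t+1)=1$ if user $i$ receives a packet in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise. Let $S(t)=\sum_iv_i(t)$. For a BS policy $\pi$ and an adversary policy $\psi$, define
\begin{align}
\Delta^{\pi,\psi}=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\E S(t),\qquad
\Delta^*=\sup_\psi\inf_\pi\Delta^{\pi,\psi},\qquad
\bar\Delta=\inf_\pi\sup_\psi\Delta^{\pi,\psi}.
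\end{align}
The objective of \cite{source} is $\Delta^*$, and $\Delta^*\le\bar\Delta$. We bound $\Delta^*$ from below and $\bar\Delta$ from above, so every bound applies to both.

The function $\bm e^\top\bm F\bm d$ is bilinear on the two polytopes \eqref{eq:power}. By the minimax theorem it has a saddle point $(\bm e^*,\bm d^*)$, with the BS maximizing; see \cite{firouzbakht} for a related constrained jamming game.\footnote{This includes the $3\times3$ example that \cite{source} offers as having no equilibrium. There, $\bm e^*=(0.25,0.25,0.5)$ and $\bm d^*=(0.1,0.55,0.35)$ meet both constraints with equality, and $\bm F\bm d^*=(0.3125,0.5025,0.6925)$ and $\bm F^\top\bm e^*=(0.675,0.575,0.475)$ are affine in the powers $(1,3,5)$. Hence they form a saddle point.} Put
\begin{align}
\theta=1-\bm e^{*\top}\bm F\bm d^*,\qquad q=1-\frac\theta K\ge\frac12,\qquad \Delta_0=\frac{N+1}{2q}.
\end{align}
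We assume $\theta>0$, since otherwise the adversary is harmless.

\begin{lemma}\label{lem:power}
Fix a history, and let $\bm a$ be the pmf of the blocked sub-carrier. If the adversary uses $\bm d^*$, a packet on sub-carrier $c$ is lost with probability at least $\theta a_c$. If the BS uses $\bm e^*$, it is lost with probability $b_c$, for a vector $b$ in $\mathcal B=\{b\ge0:\sum_cb_c\le\theta\}$.
\end{lemma}
\begin{proof}
The loss probability is $a_c(1-\bm e^\top\bm F\bm d)$. Apply the two saddle point inequalities.
\end{proof}

All BS policies that we construct use $\bm e^*$, and all adversaries that we construct use $\bm d^*$. The \emph{uniform adversary} takes $a_c=1/K$ in every slot.

We call each distinct set $\tau$ among the $\mathcal N_i$ a \emph{type}, and write $\nu_\tau>0$ for the fraction of users of type $\tau$. For a set $B$ of sub-carriers and a vector $x$ indexed by the types, let
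\begin{align}
\nu(B)=\sum_{\tau\subseteq B}\nu_\tau,\qquad \av x=\sum_\tau\nu_\tau x_\tau .
\end{align}
Thus $\nu(B)$ is the fraction of users confined to $B$. Functions and scalar shifts act on vectors coordinatewise, and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. We do not optimize constants.

\section{Algorithm and Analysis of Age}
We begin with lower bounds. Suppose that a group of $n$ users receives, in expectation, $D$ packets in $T$ slots. The deliveries cut the $nT$ user-slots into runs, at most $D+n$ of them in expectation, and a run of length $\ell$ contributes at least $\ell^2/2$ to the total age. By the Cauchy--Schwarz and Jensen inequalities, as in \cite{kadota},
\begin{align}\label{eq:count}
\sum_{t\le T}\ \sum_{i\text{ in the group}}\E v_i(t)\ge\frac{(nT)^2}{2(D+n)}.
\end{align}

To see terms of order $1/N$ we need an exact identity. If user $i$ is scheduled and its packet is delivered with probability $p$, define the \emph{waste} of the slot as
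\begin{align}
W=S-\frac pq\,(S-R_i),\qquad\text{where } R_i=\sum_l(v_l-v_i)_+ .
\end{align}
Since $S-R_i=\sum_l\min\{v_l,v_i\}\ge0$, the waste decreases with $p$.

\begin{lemma}\label{lem:waste}
Let $h(t)=\frac1q\sum_{i\le l}\min\{v_i(t),v_l(t)\}$. For all policies,
\begin{align}\label{eq:identity}
\E[S(t)+h(t+1)-h(t)]=N\Delta_0+\E W(t).
\end{align}
If $\Delta^{\pi,\psi}<\infty$, then $N(\Delta^{\pi,\psi}-\Delta_0)\ge\liminf_T\frac1T\sum_{t\le T}\E W(t)$.
\end{lemma}
\begin{proof}
View a slot as first setting $v_i$ to $0$ if the packet is delivered, and then adding $1$ to every age. The first step lowers $h$ by $(S-R_i)/q$, and the second raises it by $N(N+1)/(2q)=N\Delta_0$. This gives \eqref{eq:identity}. If the average age is finite, then $\E h(T+1)\le N\,\E S(T+1)/q$ is bounded along a subsequence of $T$. Sum \eqref{eq:identity} along that subsequence.
\end{proof}

\begin{theorem}\label{th:lower}
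(a) We always have $\Delta_0\le\Delta^*\le\bar\Delta\le N+1$. With full diversity, $\Delta^*=\bar\Delta=\Delta_0$.

(b) If $|\mathcal N_i|\le L$ for all $i$, then for every integer $1\le m\le\min\{N,K/(2L)\}$,
\[
\Delta^*-\Delta_0\ge\frac14\min\Big\{\frac{m^2}N,\ \frac{\theta N}{mL}\Big\}.
\]

(c) If a fraction $\alpha>0$ of the users lack some sub-carrier and $\theta N^2\ge2K$, then $\Delta^*-\Delta_0\ge\alpha^2/(4KN)$.
\end{theorem}
\begin{proof}
(a) Against the uniform adversary, $p\le q$, so $W\ge R_i\ge0$ and $\Delta^*\ge\Delta_0$. Next, let the BS serve the oldest user on a uniform sub-carrier from its set. Then $R_i=0$ and $p\ge p_0$, where $p_0=1/2$ in general and $p_0=q$ with full diversity. By \eqref{eq:identity}, $\E[h(t+1)-h(t)]\le N\Delta_0-p_0\E S(t)/q$. As $h\ge0$, the average age is at most $(N+1)/(2p_0)$.

For (b) and (c), we may assume that the average age $\Delta$ is finite. Then the probability that every user has received a packet by slot $t$ tends to $1$. Until that happens, the adversary is uniform. Afterwards the ages are distinct, so $S\ge N^2/2$. The adversary then picks a set $A$ and $\lambda\in[0,1]$ as functions of the ages. It blocks uniformly in $A$ with probability $\lambda$, and uniformly among all sub-carriers otherwise. By Lemma~\ref{lem:power}, a transmission to user $i$ on sub-carrier $c$ has
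\begin{align}\label{eq:tilt}
W\ge\frac{\theta\lambda S}q\Big(\frac1{|A|}-\frac1K\Big)\ \text{ if }c\in A,\qquad
W\ge R_i-\frac{\theta\lambda S}{qK}\ \text{ if }c\notin A.
\end{align}

(b) Let $A$ have size $mL\le K/2$ and contain the sets of the $m$ oldest users. Let $w=\frac14\min\{m^2,\theta N^2/(mL)\}$, and choose $\lambda$ so that $\theta\lambda S/(2mLq)=w$. Then $\lambda\le1$ because $S\ge N^2/2$. If $c\in A$, then $W\ge w$. If $c\notin A$, the scheduled user is younger than $m$ others, so $R_i\ge m^2/2$ and $W\ge m^2/2-w\ge w$. Apply Lemma~\ref{lem:waste}.

(c) Call a user restricted if it lacks some sub-carrier. If the oldest user is restricted, let $A$ have size $K-1$ and contain its set, and choose $\lambda\le1$ so that $\theta\lambda S=q(K-1)$. Both cases of \eqref{eq:tilt} give $W\ge1/K$. If the oldest user is not restricted, take $\lambda=0$. Scheduling a restricted user then gives $W\ge R_i\ge1$. Thus $W\ge0$ always, and $W\ge1/K$ whenever a restricted user is scheduled. By \eqref{eq:count}, such slots have lower expected frequency at least $\alpha^2N/(2\Delta)$. Hence $\Delta-\Delta_0\ge\alpha^2/(2K\Delta)$. This proves the claim if $\Delta\le2N$. Otherwise $\Delta-\Delta_0\ge N-1\ge1$.
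\end{proof}

We now describe the BS policy. Within each type, users are served in a fixed cyclic order, and the turn passes to the next user only after a delivery. It therefore suffices to choose a type and a sub-carrier. Let $y_\tau(t)=1/\nu_\tau$ if a user of type $\tau$ receives a packet in slot $t$, and $y_\tau(t)=0$ otherwise. Thus $\av{y(t)}$ is the indicator of a delivery. Put $Y(s,t)=\sum_{n=s}^{t-1}y(n)$.

Exactly $\nu_\tau(N-Y_\tau(s,t))_+$ users of type $\tau$ receive nothing in slots $s,\dots,t-1$. The age $v_i(t)$ is the number of $s\in\{1,\dots,t\}$ for which user $i$ receives nothing in these slots. Therefore,
\begin{align}\label{eq:S}
S(t)=\sum_{s=1}^t\av{(N-Y(s,t))_+}.
\end{align}
Algorithm~\ref{alg:one} keeps a \emph{lag} $z_\tau$, which measures how far type $\tau$ is behind its share of the deliveries.

\begin{algorithm}[h]
\caption{Choosing the sub-carrier first}\label{alg:one}
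\begin{algorithmic}
\State \textbf{Initialize}: $z(1)=0$
\For{$t=1,2,\dots$}
\State Draw $c$ uniformly from $\{1,\dots,K\}$
\State Among the types that contain $c$, serve one with the largest $z_\tau(t)$, on sub-carrier $c$
\State $z(t+1)=z(t)+\av{y(t)}-y(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

When the sub-carrier is uniform, the conditional delivery probability is $q_t=1-\sum_cb_c/K\ge q$. For the analysis, retain each delivery with probability $q/q_t$, using coins hidden from both players, and let $\xi_t$ indicate a retained delivery. Then the $\xi_t$ are i.i.d.\ Bernoulli$(q)$ and $\xi_t\le\av{y(t)}$.

The time needed for $N$ deliveries fluctuates by order $\sqrt N$, and the adversary can correlate the lags with these fluctuations. The next lemma shows that this does no harm if the lags average to zero.

\begin{lemma}\label{lem:lag}
Let $\xi_t$ be i.i.d.\ Bernoulli$(q)$ and $X(s,t)=\sum_{n=s}^{t-1}\xi_n$. Let $z(t)$ be random vectors with $\av{z(t)}=0$, depending on the $\xi_n$ in any way. For $0<\beta\le1$,
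\[
\sum_{1\le s\le t\le T}\E\av{(N-X(s,t)+z(t)-z(s))_+}\le TN\Delta_0+\frac C{\beta^2}\sum_{t\le T}\big(\E\av{\cosh\beta z(t)}\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $x=N-X(s,t)$ and $\delta=z(t)-z(s)$. If $x\ge0$, then $(x+\delta)_+=x+\delta+(-\delta-x)_+$. If $x<0$, then $(x+\delta)_+=(\delta-|x|)_+$. As $\av\delta=0$, in both cases
\[
\av{(x+\delta)_+}\le x_++\av{(|\delta|-|x|)_+}.
\]
For fixed $s$, the walk $t\mapsto X(s,t)$ stays at each level for a geometric time with mean $1/q$ and second moment $(2-q)/q^2\le6$. Hence $\E\sum_{t\ge s}x_+=\sum_{\ell=0}^{N-1}(N-\ell)/q=N\Delta_0$.

Let $w(s,t)=e^{-\beta|x|/4}$. From $u_+\le\frac4\beta e^{\beta u/4}$ and the AM--GM inequality,
\[
(|\delta|-|x|)_+\le\frac2\beta\,w(s,t)\big(e^{\beta|z(s)|/2}+e^{\beta|z(t)|/2}\big).
\]
Grouping terms by the level of the walk, the $L^2$ norm of $\sum_{t\ge s}w(s,t)$ is at most $\sqrt6\sum_\ell e^{-\beta|N-\ell|/4}\le C/\beta$. The same bound holds for $\sum_{s\le t}w(s,t)$, by reading the $\xi_n$ backwards from $t$. Finally, $\E\av{e^{\beta|z|/2}}^2\le2\E\av{\cosh\beta z}$. The Cauchy--Schwarz inequality completes the proof.
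\end{proof}

Let $\Lambda=\max_\tau|\tau|/(K\nu_\tau^2)$. We will use the Taylor bound
\begin{align}\label{eq:taylor}
\cosh(x+u)\le\cosh x+u\sinh x+u^2\cosh x,\qquad|u|\le1/2.
\end{align}

\begin{theorem}\label{th:alg}
Suppose that, for some $\gamma\in(0,1]$, every set $B$ of sub-carriers with $\nu(B)>0$ satisfies
\begin{align}\label{eq:hall}
\nu(B)+\gamma\min\{\nu(B),1-\nu(B)\}\le\frac{|B|-\theta}{K-\theta}.
\end{align}
Then Algorithm~\ref{alg:one} has average age at most $\Delta_0+C\Lambda^2/(\gamma^2N)$ against every adversary.
\end{theorem}
\begin{proof}
Taking $B$ to be the union of all types shows that every sub-carrier lies in some type, so the algorithm is well defined. Taking $B=\tau$ gives $\nu_\tau\le|\tau|/K$, hence $1\le1/\nu_\tau\le\Lambda$. The update preserves $\av z=0$. Let
\[
\beta=\frac\gamma{18\Lambda},\qquad\Gamma=\av{\cosh\beta z},\qquad x=\sinh\beta z .
\]
Condition on the history and on a delivery in the current slot, and let $\omega$ be the law of the served type.

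Consider a nonempty family $\{\tau:x_\tau>u\}$, and let $B$ be its union. If $c\in B$, the served type belongs to this family. The conditional probability that $c\notin B$ is at most $(K-|B|)/(K-\theta)$. The left side of \eqref{eq:hall} is nondecreasing in $\nu(B)$, and $\nu(B)\ge\nu\{x>u\}$. Therefore,
\[
\omega\{x>u\}-\nu\{x>u\}\ge\gamma\min\big\{\nu\{x>u\},\nu\{x\le u\}\big\}.
\]
Let $m$ be a median of $z$ under $\nu$, and $M=\sinh\beta m$. Integrating over $u$ gives
\[
\sum_\tau\omega_\tau x_\tau-\av x\ge\gamma\av{|x-M|}.
\]

We claim that $|M|\le2\av{|x-M|}$. By symmetry, assume $m>0$. Then $\av{(-z)_+}=\av{z_+}\ge m/2$, and $\alpha=\nu\{z<0\}$ lies in $(0,1/2]$. By convexity of $\sinh$ on $[0,\infty)$,
\[
\av{|x-M|}\ge\av{(-x)_+}\ge\alpha\sinh\frac{\beta m}{2\alpha}\ge\frac M2,
\]
as claimed. It follows that $3\av{|x-M|}\ge\av{|x|}\ge\Gamma-1$.

The increment of $z_\tau$ is at most $\Lambda$ in absolute value. Since $\omega_\tau\le2|\tau|/K$, its second moment is at most $1+\omega_\tau/\nu_\tau^2\le3\Lambda$. By \eqref{eq:taylor}, the expected change of $\Gamma$ given a delivery is at most
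\[
-\frac{\beta\gamma}3(\Gamma-1)+3\Lambda\beta^2\Gamma=\frac{\beta\gamma}6(2-\Gamma).
\]
A delivery has probability in $[1/2,1]$, and otherwise $z$ does not change. Thus $\E\Gamma(t+1)\le(1-\beta\gamma/12)\E\Gamma(t)+\beta\gamma/3$, and $\E\Gamma(t)\le4$ for all $t$. Finally, $Y(s,t)\ge X(s,t)-z(t)+z(s)$, so \eqref{eq:S} and Lemma~\ref{lem:lag} give the result.
\end{proof}

As an example, arrange $K\ge3$ sub-carriers in a ring, and give each adjacent pair to $N/K$ users. This is the chain of \cite{jordan}. A proper nonempty $B$ has $\nu(B)\le(|B|-1)/K$, and the right side of \eqref{eq:hall} is at least $(|B|-1)/(K-1)$. So \eqref{eq:hall} holds with $\gamma=1/K$, and the loss is $O(K^4/N)$. In contrast, if the BS always serves the oldest user, the adversary can block uniformly within that user's pair. By \eqref{eq:count} the age is then at least $N/(2-\theta)$, a loss of order $N$.

Next, we find the optimal dependence on $K$ and on the number of sub-carriers per user.

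\begin{theorem}\label{th:design}
There are absolute constants $C_0$ and $C_1$ with the following property. Let $2\le L\le K/2$ and $N\ge C_0K^{3/2}/(L\sqrt\theta)$. Every choice of sets with $|\mathcal N_i|\le L$ has
\[
\Delta^*\ge\Delta_0+\frac{K^2}{64L^2N}.
\]
For some such choice, Algorithm~\ref{alg:one} guarantees
\[
\bar\Delta\le\Delta_0+\frac{C_1K^2}{L^2N}.
\]
\end{theorem}
\begin{proof}
For the lower bound, use Theorem~\ref{th:lower}(b) with $m=\lfloor K/(2L)\rfloor\ge K/(4L)$. For $C_0\ge1$ we have $m\le N$ and $m^3L\le\theta N^2$, so the minimum there is $m^2/N$.

For the upper bound, let $\ell=\lfloor L/2\rfloor$. Split the sub-carriers into $k=\lceil K/\ell\rceil$ nonempty blocks of size at most $\ell$. Then $4\le k\le4K/L$. We take a simple graph on the blocks, with $J\le Ck$ edges, in which any $\alpha k$ vertices span at most a fraction
\[
x_\alpha=\alpha-\tfrac78\alpha(1-\alpha)
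\]
of the edges. Such a graph exists for every $k$. For all $k$ above an absolute constant, there is a $400$-regular graph whose nontrivial eigenvalues are at most $2\sqrt{399}+1<400/8$ in absolute value \cite{friedman,alon}. Expanding the indicator of the vertex set in eigenvectors bounds the fraction by $\alpha^2+\alpha(1-\alpha)/8=x_\alpha$. For smaller $k$, the complete graph gives a fraction of at most $\alpha^2$.

Each edge defines a type, namely the union of its two blocks. Spread the users over the edges as evenly as possible. If $C_0$ is large, then $N\ge100J$, so $0.99\le J\nu_\tau\le1.01$ and $\Lambda\le CK/L$.

We verify \eqref{eq:hall} with $\gamma=1/40$. Let $B$ contain exactly $\alpha k$ whole blocks. If $\nu(B)>0$, then $\alpha\ge2/k$, so $1/(k-1)\le2\alpha/3$. Since $K-|B|\le(1-\alpha)k\ell$ and $K-\theta\ge(k-1)\ell$,
\[
\frac{|B|-\theta}{K-\theta}\ge1-\frac{(1-\alpha)k}{k-1}\ge\alpha-\tfrac23\alpha(1-\alpha)=x_\alpha+\tfrac5{24}\alpha(1-\alpha).
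\]
Put $u=\min\{x_\alpha,1-x_\alpha\}$, so that $u\le4\alpha(1-\alpha)$. The bounds on $\nu_\tau$ give $\nu(B)\le x_\alpha+0.01u$. By monotonicity, the left side of \eqref{eq:hall} is at most $x_\alpha+(0.01+1.01\gamma)u\le x_\alpha+0.15\,\alpha(1-\alpha)$. So Theorem~\ref{th:alg} applies.
\end{proof}

In particular, for fixed $\theta$ and $K=o(\sqrt N)$, two sub-carriers per user give age $\Delta_0+o(1)$. Neither the sets nor the choices of user and sub-carrier in Algorithm~\ref{alg:one} depend on $\theta$.

\section{Approximate Equilibrium Points for Fixed Proportions of Users}
In this section, $K$, $\theta$, the types and the fractions $\nu_\tau$ are fixed, and at least one type is not the full set. We let $N\to\infty$ through values for which all $\nu_\tau N$ are integers. Implied constants may depend on the fixed quantities, but not on $N$, the time or the adversary. Define
\begin{align}
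\phi(x)=\frac1{\sqrt{1-x}}-1,\qquad
\kappa=\max_{2\le|B|<K}\ \frac{\nu(B)\,\phi(\theta/|B|)}{\phi(\theta/K)} .
\end{align}

\begin{theorem}\label{th:threshold}
If $\kappa<1$, then $\Delta^*-\Delta_0$ and $\bar\Delta-\Delta_0$ are both $\Theta(1/N)$. If $\kappa>1$, then both are $\Theta(N)$.
\end{theorem}

We first treat $\kappa>1$, using the lower bound argument of \cite{kadota}. Let the adversary block uniformly in a maximizing set $B$. A packet for user $i$ is then delivered with probability at most $P_i$, where $P_i=1-\theta/|B|$ if $\mathcal N_i\subseteq B$ and $P_i=1$ otherwise. The expected delivery counts in $T$ slots therefore satisfy $\sum_iD_i/P_i\le T$. Applying \eqref{eq:count} to each user, and then the Cauchy--Schwarz inequality, gives
\[
\Delta^*\ge\frac1{2N}\Big(\sum_iP_i^{-1/2}\Big)^2=\frac N2\big(1+\kappa\,\phi(\theta/K)\big)^2 .
\]
Since $\Delta_0=\frac{N+1}2(1+\phi(\theta/K))^2$ and $\bar\Delta\le N+1$, the loss is $\Theta(N)$.

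For $\kappa<1$, the lower bound is Theorem~\ref{th:lower}(c). We now assume $\kappa<1$ and construct a policy that loses $O(1/N)$. It uses two small constants $\eta$ and $\varepsilon$, and the function
\[
\chi(\rho)=\frac1\rho-\frac2q+\frac\rho{q^2}=\frac{(\rho-q)^2}{q^2\rho}\ge0 .
\]
Users of one type are still served cyclically. The lags now evolve as $z(t+1)=z(t)+r(t)-y(t)$, where the vector $r(t)$ is set by one of two kinds of \emph{move}.
\begin{itemize}
\item A \emph{regular move} consists of a number $\zeta\in[-\varepsilon^2,\varepsilon^2]$ and, for each sub-carrier, a pmf on the types that contain it. The BS draws the sub-carrier uniformly and then draws the type. It sets $r_\tau=\av y+\zeta$ for all $\tau$. The cost of the move is $0$.
\item An \emph{irregular move} consists of a pmf on the pairs $(\tau,c)$ with $c\in\tau$, and a vector $\rho$ of target rates with entries in $[1/4,2]$. The BS draws a pair and sets $r=\rho$. The cost of the move is $(q-\av y)/q^2+\av{\chi(\rho)}+\eta$.
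\end{itemize}
For a move $\mathsf m$ and $b\in\mathcal B$, let $g(\mathsf m,b)$ be the expected cost and let $u(\mathsf m,b)=\E[r-y]$. Both are continuous in $\mathsf m$ and affine in $b$. The next lemma says that a BS that knew $b$ could push the lags in any direction at no cost.

\begin{lemma}\label{lem:move}
There are $\eta\in(0,1/2]$ and $\varepsilon_0\in(0,1/4]$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. For every $b\in\mathcal B$ and every $w$ with $\|w\|_\infty\le\varepsilon^2$, some move $\mathsf m$ has $g(\mathsf m,b)\le0$ and $u(\mathsf m,b)=-w$.
\end{lemma}
\begin{proof}
Let $b^0=(\theta/K,\dots,\theta/K)$. Since $\phi$ is convex with $\phi(0)=0$, the condition $\kappa<1$ gives
\begin{align}\label{eq:strict}
\nu(B)<\frac{\phi(\theta/K)}{\phi(\theta/|B|)}\le\frac{|B|}K,\qquad2\le|B|<K .
\end{align}
In particular, the types cover all sub-carriers.

\emph{Near $b^0$.} We use a regular move with $\zeta=-\av w$. Let $q_b=1-\sum_cb_c/K$. Give sub-carrier $c$ the supply $(1-b_c)/K$, and give type $\tau$ the demand $\nu_\tau(q_b+w_\tau-\av w)$. Both total $q_b$. By the supply--demand theorem \cite{gale}, the supplies can be routed to meet the demands along the pairs $c\in\tau$, provided that no family of types demands more than its union supplies.

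For the family of all types, demand equals supply. For every other nonempty family, the inequality is strict at $(b,w)=(b^0,0)$. This is clear if the union is full, and follows from \eqref{eq:strict} otherwise. Hence there is $\delta>0$ such that a routing exists whenever $\|b-b^0\|_\infty<\delta$ and $\|w\|_\infty\le\delta$. Choose the type in proportion to the flow leaving the drawn sub-carrier. Then $\E y=q_b+w-\av w$, so $u=-w$.

\emph{Away from $b^0$.} Let $P_\tau=1-\min_{c\in\tau}b_c$, which lies in $[1/2,1]$, and let $H(b)=\av{P^{-1/2}}$. Decompose $b$ into its level sets as
\[
b=\sum_j\lambda_j\frac\theta{|B_j|}\bm1_{B_j},
\]
with nested nonempty $B_j$, $\lambda_j>0$ and $\sum_j\lambda_j\le1$. Because the sets are nested, $\min_{c\in\tau}b_c=\sum_{j:\tau\subseteq B_j}\lambda_j\theta/|B_j|$. By convexity,
\[
H(b)-1\le\sum_{j:|B_j|\ge2}\lambda_j\,\nu(B_j)\,\phi(\theta/|B_j|)\le\phi(\theta/K).
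\]
As $\kappa<1$, the last inequality is strict unless $b=b^0$. By compactness, there is $\eta\in(0,1/2]$ such that $H(b)^2\le1/q-2\eta$ whenever $\|b-b^0\|_\infty\ge\delta$.

For such $b$, serve type $\tau$ with probability $\nu_\tau P_\tau^{-1/2}/H(b)$, on its least blocked sub-carrier. Then $\E y=\rho^*$, where $\rho^*=\sqrt P/H(b)$ has entries in $[1/2,1]$. Take $\rho=\rho^*-w$, so that $u=-w$. At $w=0$ the expected cost is
\[
\av{1/\rho^*}-1/q+\eta=H(b)^2-1/q+\eta\le-\eta .
\]
Since $\chi$ is Lipschitz on $[1/4,2]$, the cost stays nonpositive if $\varepsilon_0$ is small enough.
\end{proof}

Let $U=3+\max_\tau1/\nu_\tau$, which bounds the increments of the lags. Put $\beta=\varepsilon^2/(2U^2)$ and $\Gamma=\av{\cosh\beta z}$.

\begin{algorithm}[h]
\caption{Scheduling when $\kappa<1$}\label{alg:two}
\begin{algorithmic}
\State \textbf{Initialize}: $z(1)=0$
\For{$t=1,2,\dots$}
\State Find a distribution of the move $\mathsf m$ that minimizes $\max_{b\in\mathcal B}\E_{\mathsf m}\big[\tfrac{N^2}2g(\mathsf m,b)+\beta\av{u(\mathsf m,b)\sinh\beta z(t)}\big]$
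\State Draw $\mathsf m$ from this distribution and play it
\State $z(t+1)=z(t)+r(t)-y(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The set of moves is compact, and the payoff in Algorithm~\ref{alg:two} is affine on the simplex $\mathcal B$. So the minimax theorem applies, and an optimal distribution can be taken with finite support. By Lemma~\ref{lem:move} with $w=\varepsilon^2\operatorname{sign}z$, the minimum is at most $-\beta\varepsilon^2\av{|\sinh\beta z|}\le-\beta\varepsilon^2(\Gamma-1)$. Let $g_t$ be the cost of the move in slot $t$. By \eqref{eq:taylor}, against every adversary,
\begin{align}\label{eq:drift}
\frac{N^2}2\,\E g_t+\E\Gamma(t+1)-\E\Gamma(t)\le\beta\varepsilon^2\Big(1-\frac12\E\Gamma(t)\Big).
\end{align}
Since $g_t\ge-2$, this gives $\E\Gamma(t)=O(N^2)$ uniformly in $t$. Consequently,
\begin{align}\label{eq:tail}
\Pr\big(\|z(t)\|_\infty>x\big)\le O(N^2)\,e^{-\beta x}.
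\end{align}

It remains to show that the costs pay for the extra age. In regular slots, define $\xi_t$ by retaining deliveries as before. In irregular slots, let $\xi_t$ be an independent Bernoulli$(q)$ variable. Given the past and the current move, $\xi_t$ is then Bernoulli$(q)$. Define $X(s,t)$ as in Lemma~\ref{lem:lag}, and let
\[
\hat z=z-\av z,\qquad Z(s,t)=X(s,t)-\hat z(t)+\hat z(s).
\]
We write $O_N(1)$ for a quantity that is bounded uniformly in $T$ when $N$ is fixed.

\begin{lemma}\label{lem:account}
If $\varepsilon$ is a small enough constant and $N$ is large enough, then Algorithm~\ref{alg:two} satisfies, against every adversary,
\[
\sum_{t\le T}\E S(t)\le\sum_{1\le s\le t\le T}\E\av{(N-Z(s,t))_+}+\frac{N^2}2\sum_{t\le T}\E g_t+T+O_N(1).
\]
\end{lemma}
\begin{proof}
We compare $Y$ with $Z$ in time windows that contain few exceptional slots, and with the target rates in all other windows.

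\emph{Step 1: Two descriptions of $Y$.} Call slot $t$ exceptional, and set $\sigma_t=1$, if it is irregular or $\av{y(t)}\ne\xi_t$. Otherwise set $\sigma_t=0$. In a regular slot, define $\rho_\tau(t)=q+\av{y(t)}-\xi_t\in\{q,q+1\}$ for all $\tau$. In an irregular slot, define $\zeta_t=0$. Thus $\rho_\tau(t)\in[1/4,2]$ always. Let
\[
\tilde g_t=\frac{\xi_t-\av{y(t)}}{q^2}+\av{\chi(\rho(t))}+\eta\sigma_t .
\]
Given an irregular move, $\tilde g_t$ and $g_t$ have the same mean. In a regular slot, $\tilde g_t$ is either $0$ or $\eta-1/(q(q+1))\le0$. Hence $\E\tilde g_t\le\E g_t$.

Let $V(s,t)=\sum_{n=s}^{t-1}\rho(n)$, and let $M(s,t)$ be the sum of $\xi_n-q$ over the regular slots with $s\le n<t$. The lag recursion gives
\begin{align}
Y(s,t)&=V(s,t)+M(s,t)+\sum_{n=s}^{t-1}\zeta_n-z(t)+z(s),\label{eq:YV}\\
Y(s,t)&=Z(s,t)+\sum_{n=s}^{t-1}\big(r(n)-\av{r(n)}+\av{y(n)}-\xi_n\big).\label{eq:YZ}
\end{align}
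Each coordinate of the $n$th summand in \eqref{eq:YZ} is at most $3\sigma_n$ in absolute value.

\emph{Step 2: Truncation.} Put $J=16N$. Suppose that $j=t-s\ge J$ and $Y_\tau(s,t)<N$. Since $V_\tau(s,t)\ge j/4$ and $\varepsilon^2\le1/16$, \eqref{eq:YV} forces $|M(s,t)|+|z_\tau(s)|+|z_\tau(t)|>j/8$. By Azuma's inequality and \eqref{eq:tail}, this has probability $O(N^2)e^{-\Omega(j)}$. So for each $s$, the terms of \eqref{eq:S} with $t-s\ge J$ have total expectation $o(1)$ as $N\to\infty$, uniformly in $s$.

Call $s$ good if $|M(s,s+j)|$, $|X(s,s+j)-qj|$ and $\|z(s+j)\|_\infty$ are at most $\varepsilon^2N$ for all $0\le j\le J$. By the same two inequalities, $s$ fails to be good with probability $O(N^3)e^{-\Omega(N)}$.

\emph{Step 3: The age caused by the target rates.} Let $\mu=\lceil N/q\rceil<J$. For a sequence $x(0),\dots,x(J-1)$, define
\[
Q(x)=\sum_{0\le j<\mu}(x(j)-N)_++\sum_{\mu\le j<J}(N-x(j))_+\ge0 .
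\]
Then
\begin{align}\label{eq:split}
\sum_{j<J}(N-x(j))_+=\sum_{j<\mu}(N-x(j))+Q(x).
\end{align}
Extend $\rho$ to real times by $\rho(t)=\rho(\lfloor t\rfloor)$, so that $V(s,t)=\int_s^t\rho$. The continuous version of $Q$ for the path $V_\tau$ is
\[
I_\tau(s)=\int_s^\infty(N-V_\tau(s,t))_+\,dt-\int_s^{s+N/q}(N-V_\tau(s,t))\,dt\ge0 .
\]
Let $\bar I_\tau(s)=\int_s^{s+1}I_\tau$. The first integrand vanishes for $t>s+4N$, and $V_\tau$ is $2$-Lipschitz in each argument. Comparing sums with integrals therefore gives, for integer $s$,
\begin{align}\label{eq:riemann}
Q\big(V_\tau(s,s+\cdot)\big)\le\bar I_\tau(s)+CN .
\end{align}

Now integrate $I_\tau(s)$ over $s\in[1,T+1]$. In the first term substitute $x=V_\tau(1,s)$ and $x'=V_\tau(1,t)$, and let $f(x)=1/\rho_\tau(s)$. Using $2f(x)f(x')\le f(x)^2+f(x')^2$, this term is
\[
\int_0^{V_\tau(1,T+1)}\!\!\int_x^{x+N}(N-x'+x)f(x)f(x')\,dx'\,dx
\le\frac{N^2}2\int_0^{V_\tau(1,T+1)+N}\!f^2
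=\frac{N^2}2\sum_{t\le T}\frac1{\rho_\tau(t)}+O_N(1).
\]
The subtracted term integrates to $TN^2/q-\frac{N^2}{2q^2}\sum_{t\le T}\rho_\tau(t)+O_N(1)$. By the definition of $\chi$,
\begin{align}\label{eq:fluid}
\sum_{s\le T}\bar I_\tau(s)\le\frac{N^2}2\sum_{t\le T}\chi(\rho_\tau(t))+O_N(1).
\end{align}

\emph{Step 4: Comparison in one window.} Fix a good $s$, and view $Y_\tau$, $Z_\tau$ and $V_\tau$ as sequences in $j=t-s$. Let $n_s=\sum_{t=s}^{s+J-1}\sigma_t$. We claim that, for $N\ge\varepsilon^{-2}$,
\begin{align}\label{eq:window}
Q(Y_\tau)\le Q(Z_\tau)+\bar I_\tau(s)+C\varepsilon Nn_s .
\end{align}

Suppose first that $n_s\le\varepsilon N$. By \eqref{eq:YZ}, $|Y_\tau-Z_\tau|\le3n_s$. Since $s$ is good, $|Z_\tau-qj|\le5\varepsilon^2N$. Both sequences are thus within $8\varepsilon N$ of $qj$, so their summands in $Q$ vanish unless $|j-N/q|\le16\varepsilon N$. There are at most $33\varepsilon N$ such indices. Hence $Q(Y_\tau)\le Q(Z_\tau)+99\varepsilon Nn_s$.

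Suppose next that $n_s>\varepsilon N$. By \eqref{eq:YV}, $|Y_\tau-V_\tau|\le19\varepsilon^2N$. Together with \eqref{eq:riemann}, this gives
\[
Q(Y_\tau)\le\bar I_\tau(s)+CN+19\varepsilon^2NJ\le\bar I_\tau(s)+C\varepsilon Nn_s .
\]
This proves \eqref{eq:window}.

\emph{Step 5: Summation.} By \eqref{eq:YZ}, $\av{Z-Y}$ is the sum of $\xi_n-\av{y(n)}$ over $s\le n<t$. So \eqref{eq:split} and \eqref{eq:window} give, for good $s$,
\[
\sum_{j<J}\av{(N-Y)_+}\le\sum_{j<J}\av{(N-Z)_+}+\sum_{j<\mu}\sum_{n=s}^{s+j-1}\big(\xi_n-\av{y(n)}\big)+\av{\bar I(s)}+C\varepsilon Nn_s .
\]
If $s$ is not good, the same inequality holds after adding $NJ+\mu^2$ to the right side. By Step 2, this correction and the truncated terms have total expectation at most $1$ for each $s$, when $N$ is large.

Sum over $s\le T-J$. The remaining values of $s$ contribute $O_N(1)$ to $\sum_{t\le T}S(t)$. Up to boundary terms of size $O_N(1)$, each difference $\xi_t-\av{y(t)}$ appears $\mu(\mu-1)/2$ times. This count is within $N$ of $N^2/(2q^2)$, and $|\xi_t-\av{y(t)}|\le\sigma_t$. Also, $\sum_sn_s\le J\sum_{t\le T}\sigma_t$. Using \eqref{eq:fluid}, the last three terms therefore sum to at most
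\[
\frac{N^2}2\sum_{t\le T}\Big(\frac{\xi_t-\av{y(t)}}{q^2}+\av{\chi(\rho(t))}+\Big(C\varepsilon+\frac2N\Big)\sigma_t\Big)+O_N(1).
\]
Here $C$ is absolute, and $\eta$ does not depend on $\varepsilon$. Choose $\varepsilon\le\varepsilon_0$ with $C\varepsilon\le\eta/2$, and take $N\ge4/\eta$. Each summand is then at most $\tilde g_t$, and $\E\tilde g_t\le\E g_t$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:threshold}]
By convexity, $\av{\cosh(\beta\hat z/2)}\le\frac12\Gamma+\frac12\cosh(\beta\av z)\le\Gamma$. In Lemma~\ref{lem:account}, bound the first sum by Lemma~\ref{lem:lag}, applied to $\hat z$ and $\beta/2$. Bound the second sum by telescoping \eqref{eq:drift}. This gives
\[
\sum_{t\le T}\E S(t)\le TN\Delta_0+\sum_{t\le T}\Big(1+\beta\varepsilon^2+\frac C{\beta^2}\sqrt{\E\Gamma(t)}-\frac{\beta\varepsilon^2}2\E\Gamma(t)\Big)+O_N(1).
\]
Whatever the value of $\E\Gamma(t)$, the summand is at most a constant that depends only on $\beta$ and $\varepsilon$. Dividing by $NT$ and letting $T\to\infty$ gives $\bar\Delta\le\Delta_0+O(1/N)$.
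\end{proof}

Theorem~\ref{th:threshold} also describes approximate equilibria among all causal policies. If $\kappa<1$, then Algorithm~\ref{alg:two} and the uniform adversary form an $O(1/N)$-equilibrium: neither player can change the average age in its favor by more than $O(1/N)$. Conversely, the best response to the uniform adversary has age exactly $\Delta_0$, by Lemma~\ref{lem:waste} applied to the max-age policy. So any $\delta$-equilibrium that contains the uniform adversary has $2\delta\ge\bar\Delta-\Delta_0$. This forces $\delta=\Omega(1/N)$ if $\kappa<1$, and $\delta=\Omega(N)$ if $\kappa>1$.

Finally, we give an example which shows that irregular moves are necessary. Let $K=3$ and $\theta=1$. A fraction $\alpha\in(0,1)$ of the users have the set $\{1,2\}$, and the others have all three sub-carriers. Here $\Delta_0=3(N+1)/4$, and Theorem~\ref{th:alg} applies for $\alpha<1/2$. For $\alpha>1/2$, consider any policy whose sub-carrier is uniform after every history, and let the adversary block uniformly in $\{1,2\}$. The delivery rate is at most $2/3$ in total, and at most $1/3$ for the first group. By \eqref{eq:count}, the age is at least $\frac{3N}2(\alpha^2+(1-\alpha)^2)$, a loss of order $N$. Algorithm~\ref{alg:two} nevertheless loses only $O(1/N)$ for every
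\[
\alpha<\frac{\sqrt{3/2}-1}{\sqrt2-1}=0.5425\ldots,
\]
and above this value every policy loses order $N$. We have not determined the order of the loss on the boundary $\kappa=1$.

\end{document}
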